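# A short proof of the cost of updating skeletonization-based factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minden, Damle, Ho, and Ying bound by $O(m\log^4 N)$ the cost of updating the recursive skeletonization factorization or the hierarchical interpolative factorization of a planar integral operator with $N$ unknowns after $m$ leaf boxes are perturbed. We prove both bounds at once by summing one geometric series. As in their work, the quadtree is assumed to have depth $O(\log N)$ and the skeletons to have size $O(\log N)$. We take the near field of each box or edge to lie within a bounded number of its widths, as Ho and Ying do. For recursive skeletonization, Minden et al. use a larger near field containing whole neighboring leaves. Our argument then gives the bound provided no perturbed leaf is much wider than its neighbors, which includes the finest-level perturbations treated by their proof. An example shows that, for their marking rules, this proviso cannot be dropped.

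## 1. Introduction

Discretizing an integral equation

$$a(x)u(x)+b(x)\int_\Omega K(x,y)c(y)u(y)\,dy=f(x),\qquad x\in\Omega\subset\mathbb R^2,$$

with $N$ degrees of freedom (DOFs) produces a dense system $Gu=f$. For elliptic kernels, $G$ can be factored approximately by compressing and eliminating DOFs on successively coarser levels of a quadtree. Two such methods are the recursive skeletonization factorization (`rskelf`), used for curves, and the hierarchical interpolative factorization (`hif`), used for planar regions [4]. Each elimination is local, so most of the work can be reused when the problem changes in only a few places.

### 1.1. Problem statement

A DOF is a labeled point carrying data such as a quadrature weight, a normal, and coefficient values. A perturbation $G\to\bar G$ adds, removes, moves, or alters some DOFs. We call these DOFs *modified* and write $X$ for the set of their old and new positions. All other DOFs keep their labels and data, and $\bar G_{ij}=G_{ij}$ when neither $i$ nor $j$ is modified.

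The perturbation is *confined to $m$ leaves* if, in each of the two problems, the modified DOFs lie in at most $m$ leaves of the quadtree. Leaves hold a bounded number of points, so $|X|=O(m)$. The task is to turn a factorization of $G$ into one of $\bar G$.

### 1.2. Background

Skeletonization-based solvers go back to Martinsson and Rokhlin [5] and rest on the interpolative decomposition (ID) [2]. We use the multiplicative form of Ho and Ying [4].

The updating method and its $O(m\log^4N)$ bounds are due to Minden, Damle, Ho, and Ying [6, Theorems 4.2 and 4.3]. Their method marks the boxes whose factors may change and recomputes only those. To count them, they place integer coordinates on each level and define the *reach* $r_\ell$ of the marked set about the ancestor of a perturbed leaf. Their parent and neighbor rules lead to the recurrence $r_\ell=\lceil r_{\ell+1}/2\rceil+1$, whose fixed point bounds the reach. For `hif`, where box and edge levels interact, they state a second recurrence and argue by analogy. Ryan and Damle [7, Lemma 2.3] restate the bound and rely on [6] for its proof. We know of no other proof.

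The device we use instead is familiar elsewhere. Acar, Cotter, Hudson, and Türkoğlu [1] analyze dynamic meshes by following dependency paths through geometrically growing scales and then applying a packing bound. A similar geometric series bounds the support of a wavelet scaling function [3].

### 1.3. Contribution

We give one proof for both factorizations. Each elimination reads only a small window, and each recomputation is linked to a modified point by a chain of overlapping windows. The windows shrink geometrically along the chain, so the whole chain is only a constant times longer than its first window. Comparing areas then counts the recomputations (Lemma 4.1).

The count needs no reach, recurrence, or parent–child relation. It does not distinguish boxes from edges or track which blocks receive Schur complement updates. It also applies unchanged to leaves on any level and to perturbations that alter the tree.

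Theorem 4.2 gives the resulting bound for near fields contained in such windows, under the depth and skeleton-size assumptions of [6]. As in [6], the skeleton size is a hypothesis, and it remains conjectural for `hif`. Section 4.3 treats the exact near field and marking rules given for `rskelf` in [6]. These need a condition on the perturbed leaves, which the proof in [6] meets by placing them on the finest level. No lemma of [6] is used.

## 2. Preliminaries

The points lie in $[0,1)^2$, the root of an adaptive quadtree of half-open boxes. The root is on level $0$, and each leaf holds at most $n_{\rm occ}=O(1)$ points. We allow two ways of choosing trees for $G$ and $\bar G$: one tree serves both problems, or each tree is built by splitting exactly the boxes with more than $n_{\rm occ}$ points. Let $L$ be the larger depth. Evaluating a matrix or kernel entry costs $O(1)$, and distances are in the maximum norm unless stated otherwise.

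We recall skeletonization from [4]. Let $A$ be the current matrix on the *active* DOFs, initially $G$ on all DOFs. Let $\mathcal I$ be a set of active DOFs and $\mathcal N$ a disjoint set, its *near field*. One stacks $A(\mathcal N,\mathcal I)$, $A(\mathcal I,\mathcal N)^*$, and $O(1)$ proxy rows, which represent the far field and are computed from the data of $\mathcal I$. An ID of this stack splits $\mathcal I$ into a *skeleton* $\mathcal S$ and a *redundant* set $\mathcal R$. Block elimination within $A(\mathcal I,\mathcal I)$ then yields local factors $U,V$ and blocks $D_{\mathcal S,\mathcal S},D_{\mathcal R,\mathcal R}$. We call these sets and matrices the *record* of the step.

The step makes $\mathcal R$ inactive and replaces $A(\mathcal S,\mathcal S)$ by $D_{\mathcal S,\mathcal S}$. No other entry between active DOFs changes. With the ID computed by pivoted QR, the step costs $O(n^3)$ when $|\mathcal I|+|\mathcal N|\le n$. We order DOFs by label and break ties deterministically. As in [4, 6], the eliminated blocks are assumed nonsingular, so that the factorizations exist.

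## 3. Factorization algorithms

**Cells.** The levels of `rskelf` are $L,L-1,\dots,0$, and those of `hif` are $L,L-\frac12,\dots,0$. They are processed in this order, so *earlier* means finer. Each level partitions the plane into *cells*, with a fixed convention on boundaries.

- On an integer level $\ell$, the cells are the grid squares of width $2^{-\ell}$.
- On level $\ell=j-\frac12$, they are the Voronoi cells of the edge midpoints of the grid of width $2^{-j}$. These are diamonds with diagonals of length $2^{-j}$.

In both cases, a cell on level $\ell$ has diameter at most $2^{-\ell}$ and area at least $4^{-\ell}/4$.

A square is *idle* if it is not a box of the tree, and a diamond is idle if the squares on both sides of its edge are idle. Idle cells do nothing and have empty records. Every other cell $c$ skeletonizes the set $\mathcal I_c$ of active DOFs inside it. The cells of one level act independently, each reading the matrix as it stood at the start of that level [6, Section 2.3]. The root comes last and factors the remaining block. The factorization is the collection of all records.

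**Windows.** Fix a constant $\rho\ge4$. The *window* $W_c$ of a cell on level $\ell$ is the closed axis-parallel square of side $\rho2^{-\ell}$ concentric with $c$.

The near field of $c$ consists of the active DOFs outside $c$ that lie in a prescribed region of $W_c$, such as the proxy disc of [4, Section 3.3], together with those coupled to $\mathcal I_c$ by an earlier Schur complement update. The latter have shared an earlier cell with a DOF of $\mathcal I_c$, so they also lie in $W_c$.

**Locality.** The description of skeletonization tells us the state at the start of any level:

> **(S)** A DOF is active unless an earlier cell containing it declared it redundant. The entry between two active DOFs comes from the block $D_{\mathcal S,\mathcal S}$ of the latest earlier non-idle cell containing both, or from $G$ if there is no such cell.

Whether $c$ is idle is also decided locally. With a common tree it is fixed in advance. Otherwise, a square below the root is a box exactly when its parent square holds more than $n_{\rm occ}$ points (and it is itself nonempty, if empty boxes are discarded). The parent squares relevant to $c$ lie in $W_c$. Together with (S), this gives:

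> **(L)** The record of $c$ is determined by the DOFs in $W_c$, the entries of $G$ between them, and the records of the earlier cells that meet $W_c$.

## 4. Updating algorithm

### 4.1. Propagation rule

We use the mark-and-recompute method of [6], expressed as a single rule.

> **Algorithm 4.1.** Update the tree if necessary. Then, from the finest level to the coarsest, mark each cell whose window contains a point of $X$ or meets a marked cell of an earlier level. Recompute the records of the marked cells and keep all others.

### 4.2. Complexity of updating `rskelf` and `hif`

The cost is governed by the number of marked cells, which we count first.

**Lemma 4.1.** *Each level has at most $256\rho^2|X|$ marked cells.*

*Proof.* Let $c$ be marked on level $\ell$. Tracing back the reason for each mark gives cells $c=c_0,c_1,\dots,c_t$ on successively finer levels, such that consecutive windows overlap and the last window contains some $x\in X$. The level of $c_i$ is at least $\ell+i/2$, so every point of $c$ is within distance

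$$\sum_{i=0}^{t}\operatorname{diam}W_{c_i}\;\le\;\rho2^{-\ell}\sum_{i\ge0}2^{-i/2}\;<\;4\rho2^{-\ell}$$

of $x$. The marked cells of level $\ell$ therefore lie in a set of area at most $64\rho^24^{-\ell}|X|$. They are disjoint, and each has area at least $4^{-\ell}/4$. ∎

**Theorem 4.2 (Complexity of updating).** *Consider `rskelf` or `hif` as in Section 3, for problems $G$ and $\bar G$ with at most $N$ DOFs each. Assume that $L=O(\log N)$ and that every box has $O(\log N)$ skeleton DOFs in both factorizations. If the perturbation is confined to $m$ leaves, on any levels, then Algorithm 4.1 takes $O(m\log^4N)$ operations. Its output is the factorization that would be obtained by factoring $\bar G$ from scratch.*

The hypothesis in [6], that boxes on level $\ell$ have $O(L-\ell)$ skeleton DOFs, implies ours.

*Proof.* The window of an unmarked cell contains no modified point and meets only unmarked earlier cells. By (L) and induction over the levels, its old record is also its record for $\bar G$. The marked cells are thus recomputed from correct inputs, and the output is as claimed.

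A window on level $\ell$ meets $O(1)$ grid squares of width $2^{-\lceil\ell\rceil}$. Each either holds at most $n_{\rm occ}$ points or is a subdivided box, whose active DOFs belong to the skeletons of its four children. So a window has $O(\log N)$ active DOFs, and one skeletonization costs $O(\log^3N)$. By Lemma 4.1, the at most $2L+1$ levels contain $O(m\log N)$ marked cells in all. The total is $O(m\log^4N)$. ∎

This counts the cost of the skeletonizations, as [6] does. The remaining work fits within the same bound, as follows.

- *Assembly.* Store the records in a balanced search tree indexed by cell, so that a lookup costs $O(\log N)$. The proof lists $O(\log N)$ candidates for the active DOFs of a window. For each candidate and each earlier level, fetch the record of the cell containing it and locate it there. By (S), each activity test and each of the $O(\log^2N)$ entries then takes one scan over the levels. This costs $O(\log^3N)$ per marked cell.
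- *Marking.* A modified point or marked cell meets $O(1)$ windows on each later level, and these are found by rounding coordinates. Storing the resulting marks costs $O(\log^2N)$ per point or cell.
- *The tree.* Deleting or inserting a point affects only the boxes along one path from the root and their children. Performing deletions first keeps the depth at most $L$, so this costs $O(\log N)$ per point.

### 4.3. The original propagation rules

For `hif`, Minden et al. refer to [4] for the details of the factorization and do not list marking rules. Their recurrence lets a mark travel a bounded number of cells on each level. For large enough $\rho$, any such rule marks a subset of the cells marked by Algorithm 4.1, so the cost bound applies to it.

For `rskelf`, their definitions are explicit [6, equation (3.4) and Section 4.1]. The *neighbors* of a box $b$ are the adjacent boxes on its level and the adjacent coarser leaves. Its near field $\mathcal N_b$ contains all active DOFs of its neighbors. The box is marked if

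1. $G$ and $\bar G$ differ on the block indexed by $\mathcal I_b\cup\mathcal N_b$, or
2. $b$ or one of its neighbors is the parent of a marked box.

The one departure from Section 3 is that a coarse neighboring leaf may extend beyond the window.

**Corollary 4.3.** *Use this near field and these rules for `rskelf` on a common tree, with the depth and skeleton assumptions of Theorem 4.2. Suppose the perturbation is confined to $m$ leaves, each at most $\kappa$ times as wide as any box adjacent to it, for a constant $\kappa\ge1$. Then the update costs $O(m\log^4N)$. In particular, this holds on any such tree when the perturbed leaves are on level $L$.*

*Proof.* Take $\rho=2\kappa+2$. Then $W_b$ contains $b$, its neighbors on the same level, and its perturbed coarser neighbors. Under rule 1 it therefore contains a modified point. Under rule 2 it contains the marked child, since a parent is not a leaf and so is on the level of $b$. By induction, every box marked by these rules is marked by the rule of Algorithm 4.1, and Lemma 4.1 gives $O(m\log N)$ such boxes. A box has at most eight neighbors, each with $O(\log N)$ active DOFs, so it costs $O(\log^3N)$. ∎

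**Remark 4.4.** The chain argument also recovers the constant $25$ of [6, Lemma 4.1]. Perturb one leaf on level $L$, and trace back a box $b=b_0$ on level $\ell$ through rules 1 and 2. Each $b_{i+1}$ lies in the $3\times3$ block about $b_i$, and the leaf lies in the block about the last box. Since $\sum_i2^{-\ell-i}<2\cdot2^{-\ell}$, the leaf lies in the $5\times5$ block about $b$. At most $25$ boxes on level $\ell$ have this property.

The width condition is not written in the statement of [6, Theorem 4.2], but the lemma behind that theorem assumes a leaf on level $L$. Without some such condition, rules 1 and 2 do not achieve the bound.

**Example 4.5.** Discretize the second-kind Laplace double-layer equation by the trapezoid rule at the $N>n_{\rm occ}$ points

$$x_j=\left(\tfrac38,\tfrac14\right)+\tfrac18\left(\cos\tfrac{2\pi j}{N},\ \sin\tfrac{2\pi j}{N}\right),\qquad 0\le j<N,$$

splitting exactly the boxes with more than $n_{\rm occ}$ points. The kernel is constant on a circle, so every ID is applied to constant rows and $O(1)$ proxy rows. All skeletons thus have size $O(1)$. The points are at Euclidean distance at least $1/(2N)$ from one another, and the parent of a leaf holds at least two of them. Hence every leaf is wider than $1/(6N)$, and $L=O(\log N)$.

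The point $x_0$ is alone in the leaf $b_*=[\frac12,1)\times[0,\frac12)$. Change the coefficient $a(x_0)$, so that $m=1$ and only $G_{00}$ changes. For $1\le j\le\sqrt N/4$, the distance from $x_j$ to the left side of $b_*$ is

$$\tfrac18\left(1-\cos\tfrac{2\pi j}{N}\right)\le\frac{\pi^2}{64N}<\frac1{6N}.$$

The leaf containing $x_j$ is therefore adjacent to $b_*$, and rule 1 marks it. At least $\lfloor\sqrt N/4\rfloor/n_{\rm occ}$ boxes are recomputed. With the near field of Section 3, Theorem 4.2 handles the same perturbation in $O(\log^4N)$ operations.

## 5. Conclusions

Under logarithmic bounds on depth and skeleton size, the updating bounds for `rskelf` and `hif` follow from two facts: each step reads a window comparable in size to its cell, and the windows grow geometrically from level to level. The parent–child structure, the shapes of the cells, and the pattern of Schur complement updates play no part in counting the recomputations. On strongly graded trees, the near field of a small box should be cut off at its window rather than extended over a whole neighboring leaf. The bound then holds for perturbed leaves on every level.
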